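# How many constraints must a build-up method for LP add?

Claude

*Autonomous unpublished manuscript*

A build-up method solves a linear program with $m$ variables by adding its constraints to a small subproblem. We bound the number of additions from below for every selection rule that judges a constraint by its own data and by the history of the method. The rule may be randomized, and computation and unsuccessful tests are free. For accuracy $\varepsilon\le m^{-C}$, with $C$ an absolute constant, we construct problems with $m^{O(\ln m)}$ constraints that require $\Omega(m\min\{m,\ln(1/\varepsilon)/\ln m\})$ additions in expectation. For problems of this size the bound is tight up to powers of $\ln m$. Exact solution requires $\Omega(m^2)$ additions already with $m^8$ constraints, although $m$ constraints determine the optimum. For each fixed $r$ the quadratic bound also holds, with polynomially many constraints, for rules that examine all sets of $r$ constraints jointly. Methods that use sums over the constraints outside the subproblem are not covered.

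*linear programming; build-up method; column generation; pricing rule; lower bound*

## 1. Introduction

The optimum of a linear program with $m$ variables and $n\gg m$ inequalities is determined by at most $m$ of them. Build-up methods try to exploit this. They work with a subset $Q$ of the constraints and enlarge it when a test shows that some other constraint is needed. Applied to the dual problem, this is column generation. The saving depends on how small $Q$ stays.

Dantzig and Ye [5] and Tone [12] introduced such schemes for affine scaling and potential reduction. Den Hertog, Roos and Terlaky [6] gave one for the logarithmic barrier method. They proved that $n$ can be replaced in the iteration bound by the number $q^*$ of constraints finally used. They also suggested that a careful choice among the candidate constraints should reduce $q^*$, but did not bound it in terms of $m$. This raises the question whether some selection rule always keeps $q^*$ close to $m$.

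Two kinds of upper bound are available. Cutting plane methods [9], [13] reach accuracy $\varepsilon$ with about $m\ln(1/\varepsilon)$ constraints, whichever violated constraint they are given. Clarkson's random reweighting [3] removes the dependence on $\varepsilon$, but uses sets of about $m^2$ constraints.

The classical lower bound $\Omega(m\ln(1/\varepsilon))$ of Nemirovski and Yudin [9] does not answer the question, because there an adversary chooses the cut. The same holds for the impossibility result of Dadush, Végh and Zambelli [4, Proposition 1.1]. The difference is essential. On the usual example of nested boxes, a method that may choose asks for the tightest bounds on each variable and is finished after $2m$ additions. The lower bounds of [1], [2] and [14] concern passes over the data or communicated bits. To our knowledge, no bound of order $m^{1+\delta}$ on $q^*$ was known when $n$ is polynomial or quasi-polynomial in $m$ and the method chooses its constraints.

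In this paper we show that the freedom to choose does not improve on the better of the two upper bounds, apart from logarithmic factors. We allow any rule that ranks each constraint on the basis of its own coefficients and of everything learned so far. For $\varepsilon\le m^{-C}$ and a suitable $n=m^{O(\ln m)}$, the worst-case value of $q^*$ under the best such rule is

$$m\cdot\min\{m,\ \ln(1/\varepsilon)\}$$

up to powers of $\ln m$ (Theorem 2 and Lemmas 1 and 2). For exact solution we obtain $\Omega(m^2)$ with $n\le m^8$. With a larger polynomial $n$, this remains true for rules that rank sets of $r$ constraints, for any fixed $r$ (Theorem 3). With $n=m^{O(\ln m)}$ and single constraints ranked, it holds for integer coefficients of size $m^{O(1)}$ (Theorem 4).

Several ingredients of the construction come from elsewhere. Each stage resembles the hard instances of set disjointness [11]. The stages are linked by pointer chasing [10], which in related forms underlies the streaming bounds in [1] and [2]. Random offsets conceal the later stages, and a tree in the manner of Fenwick [7] limits the accuracy that this costs. Our model of selection is related to conditional sampling [8].

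Section 2 defines the methods, gives the upper bounds and proves a comparison lemma. Section 3 constructs the hard problems, and Section 4 proves the lower bounds. The Appendix treats small integer coefficients.

We write $\|\cdot\|_1$ for the $l_1$ norm and $|X|$ for the cardinality of a set $X$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Every random draw is uniform on the stated set and uses fresh randomness, unless a probability is specified.

## 2. Properties of build-up methods

We consider the problem

$$\text{(D)}\qquad z^*=\max\{b^Ty:\ a_i^Ty\le c_i\ (i=1,\dots,n),\ y\in[-1,1]^m\},$$

where $\|b\|_1\le1$. A *constraint* is a triple $(i,a_i,c_i)$, and an *instance* $I$ is the set of these triples. A method knows $m$, $n$ and $b$, and starts with $Q=\emptyset$.

A *test of order $r$* is a totally ordered, possibly infinite, family of sets of at most $r$ triples, none of which is contained in $Q$. If some set of the family is contained in $I$, the first such set is revealed and its members are added to $Q$. Otherwise the test *fails*. A *build-up method of order $r$* learns about $I$ only through such tests. It may choose them adaptively, with randomness and unlimited computation. We denote by $q^*$ the final size of $Q$. If the method drops constraints from its subproblem, they stay in $Q$, so $q^*$ counts the distinct constraints ever used.

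For example, list the triples whose slack at a trial point is below a threshold, in order of increasing slack. This test of order 1 adds the constraint with the smallest slack. Repeating it until it fails adds all constraints below the threshold. Hence both variants of the algorithm in [6], started from the box, have order 1. So do steepest edge, greatest improvement, partial pricing, and rules that measure distance in the Hessian norm of the subproblem. Random selection is obtained by letting the order depend on random numbers attached to the indices. A test of order $r$ can ask, for instance, for the $r$ constraints that together lower the value of the subproblem most.

A test does not return sums over many constraints, such as the full normal matrix or the condensed inequality used for initialization in [6].

We first record the upper bounds. The following one is the center of gravity method [9]. Each cut removes a constant fraction of the volume, and the feasible $\varepsilon$-optimal points contain a cube of half-width $\varepsilon^2/2$.

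**Lemma 1.** *Let $0<\varepsilon\le\frac12$, and let the feasible region contain $[-\varepsilon,\varepsilon]^m$. Then a method of order 1 finds a feasible $y$ with $b^Ty\ge z^*-\varepsilon$ and $q^*=O(m\ln(1/\varepsilon))$.*

The second is an adaptation of Clarkson's algorithm [3] in which sampled constraints are kept.

**Lemma 2.** *If* (D) *is feasible and $n\ge m\ge2$, then a method of order 1 finds an optimal solution with $\mathbb E q^*=O(m^2\ln^2n)$.*

**Proof.** In each round let $y$ be the lexicographically largest optimal solution of the subproblem, and let $V$ be the set of constraints that it violates. One test either shows that $V$ is empty, and we stop, or adds a member of $V$. Then each $i\in V$ is drawn and added, independently, with probability $\theta_i=\min\{1,2^{v_i}/n\}$. Here $v_i$ is the number of earlier trial points that violated $i$. This needs only tests of order 1.

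The lexicographic optimum of (D) is determined by the box and at most $m$ constraints, and every round but the last violates one of these. So there are $O(m\ln n)$ rounds.

Fix a set $W$ of constraints, and let $\Sigma$ be the sum of all probabilities used so far for members of $W$. Since $(1-\theta)e^\theta\le1$, the quantity that equals $e^\Sigma$ until a member of $W$ is drawn, and $0$ afterwards, is a supermartingale. Hence $\Sigma$ exceeds $\Theta$ before such a draw with probability at most $e^{-\Theta}$.

Since $y$ is a vertex, there are at most $(n+2m)^m$ possible sets $V$. Take $\Theta=m\ln(n+2m)+\ln n$. At the start of a round no member of $V$ has been drawn, and the earlier probabilities of $i\in V$ sum to at least $\theta_i-1/n$. So with probability at least $1-1/n$ every round has $\sum_{i\in V}\theta_i\le\Theta+1$. The sum never exceeds $n$, and the lemma follows. □

For the lower bounds we fix the random choices of the method and put it in a normal form. In any state, concatenate the tests that it would perform as long as they all fail. The resulting test reveals the same set as the first successful one. We may therefore assume that the first failure ends the run, and that the output is a function of the run. We call each test a *step*. A run has at most $q^*+1$ steps.

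We let the method act on arbitrary sets of triples, defining it arbitrarily on histories that cannot otherwise occur. A step *touches* a set $X$ of indices if its revealed set contains a constraint with index in $X$. We write $I_X$ for the constraints of $I$ with index in $X$, and $I\setminus X$ for the others.

**Lemma 3.** *The runs on $I$ and on $I\setminus X$ coincide before the first step at which the run on $I$ touches $X$.*

**Proof.** A test that fails on $I$ also fails on $I\setminus X$. If the first listed set contained in $I$ avoids $X$, it is also the first one contained in $I\setminus X$. Now use induction on the steps. □

The next lemma says that planted constraints are hard to find if any $r$ of them resemble ordinary ones.

**Lemma 4.** *Let $I$ and $I'$ be random instances that agree outside a set $X$ of fixed size $|X|\ge r$. Let a random variable $\mathcal G$ determine $X$, $I\setminus X$ and an integer $H$. Suppose that for every $Z\subseteq X$ with $|Z|=r$ and every set $W$ of triples,*

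$$\Pr(I'_Z=W\mid\mathcal G)\le\alpha\Pr(I_Z=W\mid\mathcal G).$$

*Let $p$ and $p'$ be the probabilities that a method of order $r$ touches $X$ in its first $H$ steps on $I$ and on $I'$, respectively. Then $p'\le\alpha\binom{|X|}{r}p$. If $r=1$ and the constraints in $I_X$ are independent given $\mathcal G$, then $p'\le2\alpha p$.*

**Proof.** It suffices to argue conditionally on $\mathcal G$, which fixes the run on $I\setminus X$. Call a set $W$ of triples with indices in $X$ *disturbing* if one of the first $H$ tests of that run lists a set that meets $W$, is contained in $W\cup(I\setminus X)$, and precedes the revealed set. For a failed test the last condition is omitted.

By Lemma 3, the run on $I$ touches $X$ in its first $H$ steps if and only if some $I_Z$ with $Z\subseteq X$, $|Z|=r$, is disturbing. The same holds for $I'$. Let $p_Z$ be the probability that $I_Z$ is disturbing. Then $p\ge\max_Zp_Z$ and $p'\le\min\{1,\alpha\sum_Zp_Z\}$, which proves the first claim. In the independent case,

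$$p\ge1-\exp\Big(-\sum_Zp_Z\Big)\ge\tfrac12\min\Big\{1,\sum_Zp_Z\Big\}.$$

Since $\alpha\ge1$, the second claim follows. □

## 3. The hard problems

We first describe the idea for $r=1$. The problem has $S$ stages, which share variables $x_1,\dots,x_k$. Stage $s$ contains an upper and a lower bound for each $x_j$, and these fix its next ternary digit. For one hidden $j$ the two bounds coincide. This pair forces the value of the *address* of the next stage. Each of its two bounds looks ordinary by itself, so finding the pair takes $\Omega(k)$ additions. The later stages would give the digits away, but their bounds are shifted by unknown offsets and lie among many constraints with wrong addresses.

Fix integers $r\ge1$, $m\ge1024r^5$, $1\le S\le m/(32r)$ and $1\le D\le\lceil\ln m\rceil$. **We assume that $r=1$ or $D=1$.** Put

$$h=\Big\lfloor\frac{m}{128r^2(r+1)^2}\Big\rfloor,\qquad k=64r(r+1)^2h,\qquad q=\Big\lfloor\frac{hS}{2r}\Big\rfloor. \tag{1}$$

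Then $m/(4r)\le k\le m/(2r)$, $S\le k/8$, $h\ge2r$ and $q=\Omega(mS/r^5)$.

**The tree.** Let $R=\lfloor S^{1/D}\rfloor+1$. The *parent* $s'$ of $s\in\{1,\dots,S\}$ is obtained by replacing the lowest nonzero digit of $s$ in base $R$ by zero. Let $P(s)$ consist of $s$ and its nonzero ancestors, so that $|P(s)|\le D$. At most $S/R^i$ stages have their lowest nonzero digit in position $i$, and for these $s-s'<R^{i+1}$. Hence

$$\sum_{s=1}^S(s-s')\le SRD. \tag{2}$$

**The coefficients.** Let $g_s=(2r+1)^{-s}$, and let $G$ be the set of integer multiples of $g_S$. On $\mathbb R^r$ let $\lambda_1,\dots,\lambda_r$ be the coordinate functions, and let $\lambda_0=-\lambda_1-\dots-\lambda_r$. For $\eta\in\{0,\dots,r\}$ let $\delta_\eta$ be the vector with $\lambda_\eta(\delta_\eta)=r$ and $\lambda_l(\delta_\eta)=-1$ for $l\ne\eta$.

Choose vectors $\varphi_{jl}\in\mathbb Z^r$, for $1\le j\le k$ and $0\le l\le r$, such that $\sum_l\varphi_{jl}=0$ for each $j$ and any $r$ of the vectors are linearly independent. Let $F\ge r$ be an integer bounding their $l_1$ norms. For $r=1$ take $\varphi_{j1}=1$, $\varphi_{j0}=-1$ and $F=1$.

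In general we can take $F=m^{O(r)}$. Indeed, any $r$ of the vectors can be prescribed freely. So the product of the relevant determinants is a nonzero polynomial of degree at most $rm^r$ in the entries of the $\varphi_{jl}$ with $l\ge1$. It is therefore nonzero for some entries in $\{0,\dots,rm^r\}$.

Put $A=17$ if $r=1$ and $A=1+(8Fm)^r$ otherwise. Put $N=AkS^2$, which is even. A *label* is an element of $\{1/N,2/N,\dots,1\}$. An *address* is a tuple of $r+1$ labels, indexed by $0,\dots,r$.

**The variables.** These are $x_j\in\mathbb R^r$ for $j\le k$, offsets $p_s\in\mathbb R^r$ for $s\le S$, scalars $z_{sl},w_{sl}$ for $s\le S+1$ and $0\le l\le r$, and two scalars $v,\xi$. Their number is at most $2rk\le m$, and we fill up with unused variables. For a label $\nu$ and an address $\pi$ define the affine functions

$$d_{sl}(\nu)=w_{sl}-2\nu z_{sl}+\nu^2,\qquad d_s(\pi)=\sum_{l=0}^rd_{sl}(\pi_l),\qquad\tau=6F(1-\xi).$$

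Let $M_s=8FN^2g_{s'}$, and let $\chi(\pi)\in\{0,1\}$ be the parity of $N\pi_0$.

**The constraints.** A *row* has index $(t,\kappa,j,l)$. Here $1\le t\le S$, $1\le j\le k$, $0\le l\le r$, and $\kappa$ assigns an address $\kappa_\sigma$ to each $\sigma\in P(t)$. The row reads

$$\lambda_l(x_j)+\varphi_{jl}^T\sum_{\sigma\in P(t)}p_\sigma+\frac{g_t}{2}\,d_{t+1,l}(\nu)\ \le\ u+\sum_{\sigma\in P(t)}M_\sigma d_\sigma(\kappa_\sigma)+\tau. \tag{3}$$

Each row has its own number $u$ and its own label $\nu$. These are the only random data. There are also the fixed constraints

$$d_1(\pi^1)\le\tau,\qquad v\le\chi(\pi)+N^2d_{S+1}(\pi)+\tau\quad\text{for every address }\pi, \tag{4}$$

where $\pi^1=(1,\dots,1)$. Thus $n\le(r+1)kSN^{(r+1)D}+N^{r+1}+1$. This is at most $m^{6D+2}$ if $r=1$, and it is $m^{O(r^3)}$ if $D=1$.

The random data are generated as follows.

**Construction**

**Start.** Put $J_1=\{1,\dots,k\}$, $x_j^{-1}=x_j^0=0$ and $B_0(j,l)=0$. For every row draw a label $\nu$, and draw $u$ from $G\cap[-4F,4F]$.

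**For** $s=1,\dots,S$ **do**

1. Let $X_s$ be the set of rows $(t,\kappa,j,l)$ with $s\in P(t)$ and $\kappa_\sigma=\pi^\sigma$ for all $\sigma\in P(s)$. Let $U_s$ be the set of rows in $X_s$ with $t=s$.
2. Draw $\bar p_s$ from $(G\cap[0,g_{s'}])^r$, and put
$$B_s(j,l)=\lambda_l(x_j^{s-1})+\varphi_{jl}^T\sum_{\sigma\in P(s)}\bar p_\sigma.$$
3. For each row in $X_s\setminus U_s$, replace $u$ by $B_s(j,l)$ plus a draw from $G\cap[-4Fg_s,4Fg_s]$.
4. Draw $j_s$ from $J_s$. Give the rows in $U_s$ the values $u=B_s(j,l)$. Then *loosen* some of them, by adding $(r+1)g_s$ to $u$:
   - if $j=j_s$, loosen none, and put $x_j^s=x_j^{s-1}$;
   - if $j\in J_s\setminus\{j_s\}$, draw $\eta$ from $\{0,\dots,r\}$, loosen the row with $l=\eta$, and put $x_j^s=x_j^{s-1}+g_s\delta_\eta$;
   - if $j\notin J_s$, loosen all $r+1$ rows, and put $x_j^s=x_j^{s-1}$.
5. The *key* $K_s$ is the set of the $r+1$ rows in $U_s$ with $j=j_s$. Let $\pi^{s+1}$ be the tuple of their labels, and put $J_{s+1}=J_s\setminus\{j_s\}$. Call the current instance $I_s$.

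**Output** $I_S$.

The intermediate instances serve only in the analysis. Before stage $s$, the rows in $X_s$ were last changed at stage $s'$, where stage $0$ means the start. At that stage they received independent uniform values of $u$ in $G$ within $4Fg_{s'}$ of $B_{s'}(j,l)$.

Since $\sum_{t\ge\sigma}g_t\le\frac32g_\sigma$, we have $|B_s(j,l)-B_{s'}(j,l)|\le\frac52Fg_{s'}$. As $g_s\le g_{s'}/3$, it follows that

$$|u-B_s(j,l)|\le4Fg_s\quad\Longrightarrow\quad|u-B_{s'}(j,l)|\le4Fg_{s'}. \tag{5}$$

So every value assigned at stage $s$ was also possible before it. In particular $|u|\le4F$ throughout.

The objective is to maximize $\frac12(\xi+\beta v)$, where

$$\beta=\frac1{6F\Gamma},\qquad\Gamma=\big(17(r+1)FN^2\big)^{S+1}(2r+1)^{S+SRD}. \tag{6}$$

**Lemma 5.** *The following point lies in the box and is feasible for $I_S$:*

$$x_j=x_j^S,\quad p_s=\bar p_s,\quad z_{sl}=\pi^s_l,\quad w_{sl}=(\pi^s_l)^2,\quad v=\chi(\pi^{S+1}),\quad\xi=1.$$

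*If $r=1$, the feasible region also contains the cube of half-width $1/(100N^2)$ about the origin.*

**Proof.** The box constraints are immediate. At this point $\tau=0$ and $d_{sl}(\nu)=(\nu-\pi_l^s)^2\in[0,1]$. Hence $d_s(\pi^s)=0$, and $d_s(\pi)\ge N^{-2}$ for $\pi\ne\pi^s$. This gives (4).

Consider a row in which some address is wrong, and let $s$ be the smallest element of $P(t)$ with $\kappa_s\ne\pi^s$. The row was last changed at stage $s'$, so $u\ge B_{s'}(j,l)-4Fg_{s'}$. The parents of the elements $\sigma\ge s$ of $P(t)$ are distinct and at least $s'$. Therefore the first two terms of (3) sum to at most $B_{s'}(j,l)+3Fg_{s'}$. The third term is at most $Fg_{s'}$. Since $M_sd_s(\kappa_s)\ge8Fg_{s'}$, the row holds.

Every other row belongs to some $U_t$. It requires that

$$\lambda_l(x_j^S-x_j^{t-1})+\frac{g_t}2d_{t+1,l}(\nu) \tag{7}$$

be at most $(r+1)g_t$ if the row was loosened, and at most $0$ otherwise. If $j=j_t$, both terms vanish. If $j\notin J_t$, the first term vanishes and the row was loosened. In the remaining case,

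$$\lambda_l(x_j^S-x_j^t)\le r\sum_{\sigma>t}g_\sigma\le g_t/2,$$

so (7) is at most $g_t(\lambda_l(\delta_\eta)+1)$. This equals $(r+1)g_t$ for $l=\eta$ and $0$ otherwise.

Finally, each of the constraints (3) and (4) has slack at least $1$ at the origin. For $r=1$ its coefficient vector has $l_1$ norm at most $100N^2$. □

**Lemma 6.** *Every solution of the constraints of $I_S$ with $\tau\ge0$ satisfies $v\le\chi(\pi^{S+1})+\Gamma\tau$. Consequently*

$$z^*=\tfrac12\big(1+\beta\chi(\pi^{S+1})\big).$$

**Proof.** Put $e_s=\max\{0,d_s(\pi^s)\}$ and $E_s=\tau+\sum_{\sigma\le s}M_\sigma e_\sigma$. Add the $r+1$ rows of $K_s$. Since $\sum_l\lambda_l=0$ and $\sum_l\varphi_{jl}=0$, the variables $x$ and $p$ cancel, and the numbers $u$ sum to zero. We obtain

$$e_{s+1}\le2(r+1)E_s/g_s.$$

Write $\gamma=17(r+1)FN^2$. By (4) we have $e_1\le\tau$, so $E_1\le\gamma\tau$. For $2\le s\le S$,

$$E_s=E_{s-1}+M_se_s\le\gamma(2r+1)^{s-s'}E_{s-1}.$$

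Also by (4),

$$v-\chi(\pi^{S+1})\le N^2e_{S+1}+\tau\le\gamma(2r+1)^SE_S.$$

Multiplying these bounds and using (2) proves the first claim. It gives

$$\xi+\beta v\le1-\frac{\tau}{6F}+\beta\chi(\pi^{S+1})+\beta\Gamma\tau=1+\beta\chi(\pi^{S+1}),$$

and the point of Lemma 5 attains this value. □

## 4. The lower bounds

Fix a deterministic method of order $r$ in normal form. Let $T_s$ be the first step at which its run on $I_s$ touches the key $K_s$, with $T_s=\infty$ if there is none. The first lemma shows that the method is unlikely to skip a stage.

**Lemma 7.** *Let $1\le s<S$. With probability at least $1-1/(16S)$, the runs on $I_s$ and $I_{s+1}$ coincide during the first $\min\{T_s,q\}$ steps, and none of these steps touches $X_{s+1}$.*

**Proof.** Put $X=X_{s+1}$. Let $H$ be the smaller of $q$ and the first step at which the run on $I_s\setminus X$ touches $K_s$. Let $p$ and $p'$ be the probabilities that $X$ is touched in the first $H$ steps on $I_s$ and on $I_{s+1}$, respectively. If neither happens, Lemma 3 gives $H=\min\{T_s,q\}$ and the assertion. So it suffices to bound $p+p'$.

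Suppose that the run on $I_s$ first touches $X$ at one of its first $H$ steps. No earlier step touches $K_s$, and this step reveals at most $r-1$ rows of $K_s$. So for some $l$, the run is unchanged up to and including this step if row $l$ of the key is deleted.

Fix $l$. The run without that row is independent of its label, which is $\pi_l^{s+1}$. Its first $q$ steps reveal at most $rq$ rows. Such a row lies in $X$ only if component $l$ of its address $\kappa_{s+1}$ equals $\pi_l^{s+1}$. Summing over $l$, we find

$$p\le(r+1)rq/N.$$

To bound $p'$, let $\mathcal G$ consist of $I_s\setminus X$ and of $\bar p_\sigma$, $j_\sigma$, the vectors $x_j^\sigma$ and $\pi^{\sigma+1}$ for $\sigma\le s$. Put $g=g_{(s+1)'}$. Given $\mathcal G$, the rows of $X$ in $I_s$ are independent. Each has a uniform label and, independently, a value $u$ that is uniform on $8Fg/g_S+1$ points.

Take $r$ rows of $X$ in $I_{s+1}$. Their vectors $\varphi_{jl}$ are linearly independent. This is clear for $r=1$, and for $D=1$ we have $X=U_{s+1}$, so the pairs $(j,l)$ are distinct. Once the other draws of stage $s+1$ are fixed, the $r$ values $u$ are therefore an injective function of $\bar p_{s+1}$. Hence each outcome has probability at most $(g/g_S+1)^{-r}$, and by (5) it is also a possible outcome in $I_s$. The labels are still uniform and independent of these values.

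Thus Lemma 4 applies with $\alpha=(8F)^r$. For $r=1$ it gives $p'\le16p$. For $D=1$ we have $|X|\le m$, and it gives $p'\le(8Fm)^rp$. By (1) and the choice of $N$,

$$p+p'\le\frac{A(r+1)rq}{N}\le\frac{(r+1)h}{2kS}\le\frac1{16S}.\qquad\square$$

The second lemma shows that each stage is expensive. Call stage $s$ *cheap* if $T_s\le q$ and fewer than $h$ steps before step $T_s$ of the run on $I_s$ touch $U_s$.

**Lemma 8.** *Each stage is cheap with probability at most $1/32$.*

**Proof.** Obtain $\hat I$ from $I_s$ by loosening one row of $K_s$, drawn at random. In $\hat I$ all $j\in J_s$ are treated alike. Hence, given $\hat I$ and the draws of the earlier stages, $j_s$ is uniform on $J_s$. Moreover $|J_s|\ge k/2$.

Let $H$ be the smaller of $q$ and the step at which the run on $I_s\setminus K_s$ touches $U_s$ for the $h$-th time. By Lemma 3, stage $s$ is cheap if and only if the run on $I_s$ touches $K_s$ in its first $H$ steps. If the run on $\hat I$ does so, then $j_s$ occurs in one of its first $h$ steps that touch $U_s$. These steps involve at most $rh$ values of $j$, so this has probability at most $2rh/k$.

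Condition on all draws up to stage $s$ except the labels of $K_s$ and the choice of the row loosened in $\hat I$. Any $r$ rows of $K_s$ agree in $\hat I$ and $I_s$ when the remaining row is the loosened one. This has probability $1/(r+1)$, independently of the labels. Apply Lemma 4 to $I=\hat I$, $I'=I_s$ and $X=K_s$, with $\alpha=r+1$. The stage is cheap with probability at most

$$(r+1)^2\cdot\frac{2rh}{k}=\frac1{32}.\qquad\square$$

**Theorem 1.** *Let $r,m,S,D$ be as in Section 3. Suppose that a build-up method of order $r$ estimates $z^*$ to within $\beta/5$, with probability at least $2/3$, on every possible instance $I_S$. Then on one of these instances $\mathbb Eq^*=\Omega(mS/r^5)$.*

**Proof.** Fix the random choices of the method. We first show that $\Pr(T_S\le q)\le1/8$.

With probability at least $15/16$, the conclusion of Lemma 7 holds for all $s<S$. Assume this, and assume that $T_S\le q$. Since $K_{s+1}\subseteq X_{s+1}$, we have $T_{s+1}>\min\{T_s,q\}$. Hence $T_1<\dots<T_S\le q$, and the run on $I_S$ agrees with the run on $I_s$ during the first $T_s$ steps.

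For each stage $s$ that is not cheap, at least $h$ of the first $q$ steps on $I_S$ therefore touch $U_s$. The sets $U_s$ are disjoint, so a step touches at most $r$ of them. It follows that at most $rq/h\le S/2$ stages are not cheap. By Lemma 8 and Markov's inequality, at least $S/2$ stages are cheap with probability at most $1/16$. This proves the claim.

By Lemma 6, a correct estimate determines $\chi(\pi^{S+1})$. If $q^*<q$ and $T_S>q$, then the whole run coincides with the run on $I_S\setminus K_S$. That run is independent of the fair bit $\chi(\pi^{S+1})$. Consequently

$$\Pr(\text{the estimate is correct and }q^*<q)\le\tfrac12+\tfrac18=\tfrac58.$$

This remains true after averaging over the random choices of the method. So $\Pr(q^*\ge q)\ge\frac23-\frac58=\frac1{24}$, and some instance has $\mathbb Eq^*\ge q/24$. □

We now express the bound in terms of the accuracy. A feasible $\varepsilon$-optimal point gives an estimate of $z^*$ to within $\varepsilon$, so the following theorem also applies to methods that compute such a point.

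**Theorem 2.** *There is a constant $C$ with the following property. Let $m\ge C$, $0<\varepsilon\le m^{-C}$, $\Lambda=\ln(1/\varepsilon)$ and $1\le D\le\lceil\ln m\rceil$. Consider the problems* (D) *with $n\le m^{6D+2}$ whose feasible region contains $[-\varepsilon,\varepsilon]^m$. If a build-up method of order 1 estimates $z^*$ to within $\varepsilon$ with probability at least $2/3$ on each of them, then on one of them*

$$\mathbb Eq^*=\Omega\Big(m\cdot\min\Big\{m,\ \frac{\Lambda}{\ln m},\ \Big(\frac\Lambda D\Big)^{D/(D+1)}\Big\}\Big).$$

*For $D=\lceil\ln m\rceil$ this is $\Omega(m\min\{m,\Lambda/\ln m\})$.*

**Proof.** Take $r=1$. Then $F=1$, $N\le m^3$ and $R\le2S^{1/D}$, so (6) gives

$$\ln(5/\beta)=O\big(S\ln m+DS^{1+1/D}\big).$$

Let $S$ be the integer part of a sufficiently small constant times the minimum in the statement. Then $S\le m/32$ and $\varepsilon\le\beta/5\le1/(100N^2)$. Also $S\ge1$ if $C$ is large. By Lemma 5 the instances $I_S$ belong to the stated class, and Theorem 1 gives the bound.

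Now let $D=\lceil\ln m\rceil$. If $\Lambda/D\le m^2$, the third term of the minimum is at least $e^{-2}\Lambda/D$. Otherwise it is at least $m$. □

For $D=\lceil\ln m\rceil$, Lemmas 1 and 2 match Theorem 2 up to powers of $\ln m$. For fixed $D$ the problems have polynomially many constraints, and the exponent $D/(D+1)$ can be brought arbitrarily close to $1$.

The next theorem shows that examining a bounded number of constraints together does not remove the quadratic bound.

**Theorem 3.** *Let $r\ge1$ and $m\ge1024r^5$. There is a family of problems* (D) *with rational data and $n=m^{O(r^3)}$ with the following property. Every build-up method of order $r$ that computes $z^*$ with probability at least $2/3$ on each of them has $\mathbb Eq^*=\Omega(m^2/r^6)$ on one of them. For $r=1$ one can take $n\le m^8$.*

**Proof.** Apply Theorem 1 with $D=1$ and $S=\lfloor m/(32r)\rfloor$. □

The coefficients above have many digits. The last theorem, proved in the Appendix, shows that this is not necessary.

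**Theorem 4.** *For all sufficiently large $m$ there is a family of feasible problems* (D) *with $n=m^{O(\ln m)}$, integer data of absolute value $m^{O(1)}$ and $z^*\in\{0,1\}$, with the following property. Every build-up method of order 1 that determines $z^*$ with probability at least $2/3$ on each of them has $\mathbb Eq^*=\Omega(m^2)$ on one of them.*

In particular, no selection rule of order 1 makes the factor $q^*$ in the iteration bound of [6] subquadratic in $m$ on all problems, when the method is started from the box. Our bounds concern the worst case and count all constraints ever added. They do not limit the size of the subproblem at a given moment if constraints may be dropped. We do not know the smallest $n$ for which $\Omega(m^2)$ additions are necessary, or how much can be gained by adding condensed inequalities.

## Appendix: Small integer coefficients

We prove Theorem 4. Take $r=1$, $D=\lceil\ln m\rceil$ and $S=\lfloor m/32\rfloor$, so that $R\le3$ and $g_s=3^{-s}$. Fix $\xi=1$ and maximize $v$. By Lemmas 5 and 6 the optimal value is $\chi(\pi^{S+1})$. Lemma 6 used no bounds on the other variables, so we may rescale them as long as the point of Lemma 5 stays in the box.

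Introduce variables $\omega_0,\dots,\omega_S$ with $\omega_0=1$ and $3\omega_s=\omega_{s-1}$. Here and below an equation is written as two fixed inequalities. By a fixed ternary expansion, each number $u$ becomes $\sum_su_s\omega_s$ with integers $|u_s|\le4$.

Put $(S+1)'=0$. In (3) and (4) the function $d_{sl}$ occurs only with the scale factors $g_{s'}$ and $g_{s-1}$. Choose an increasing sequence of integers $i$ from $s'$ to $s-1$ with gaps at most $\lceil\log_3m\rceil$. Replace $z_{sl},w_{sl}$ by variables $z_{sli},w_{sli}$ that stand for $g_iz_{sl},g_iw_{sl}$. Consecutive ones are linked by equations with integer coefficients at most $3m$, and

$$g_id_{sl}(\nu)=w_{sli}-2\nu z_{sli}+\nu^2\omega_i.$$

Substitute these expressions and multiply (3) and (4) by $2N^2$. All coefficients are now integers of absolute value $m^{O(1)}$. By (2), the number of new variables is $O(S+SRD/\ln m)=O(m)$. The point of Lemma 5 still lies in the box.

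Each new row is a fixed injective function of the index and the data $(u,\nu)$ of the old row. All other constraints are fixed. Hence the proofs of Lemmas 7 and 8 and of Theorem 1 apply unchanged. They give $\mathbb Eq^*=\Omega(m^2)$ for problems with $O(m)$ variables. Replacing $m$ by a suitable constant fraction of it, and filling up with unused variables, proves the theorem. □
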